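\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\SR}{\mathcal{S}^{\mathcal{R}}}
\newcommand{\one}{\mathbf{1}}

\title{A pointwise approach to rotationally invariant Fourier scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Czaja and Li on the \emph{rotational Fourier scattering transform} and its truncation. Its two substantial assertions, conservation of energy and the lower bound, are read off from one pointwise inequality: every propagated function is at most a fixed multiple of a local average of itself. The lower bound holds already at depth one, with an explicit constant. We also show that the parameter $\epsilon$ in the diffeomorphism estimate must be read as the relative size of the spectral tail. With the definition originally printed, the correct order is $\sqrt\epsilon$.
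\end{abstract}

{\bf 2020 Math subject classification:} 42C15, 47N99, 68T10

\section{Introduction}

Features used to classify an image should change little when the image is rotated, shifted, or slightly warped, and they should still retain its energy. Mallat \cite{mallat} obtained features of this kind by alternating wavelet convolutions with the complex modulus. Czaja and Li developed a time-frequency version in \cite{CL1} and made it invariant under a finite rotation group in \cite{CL2}. The main result of the latter paper, \cite[Theorem 4.6]{CL2}, lists six properties: invariance, an upper bound with conservation of energy, a lower bound after truncation, non-expansiveness, and stability to translations and to diffeomorphisms.

The difficulty lies in conservation of energy and in the lower bound, since both say that a low-pass filter recovers energy from high frequencies. In \cite{CL2} both are imported from \cite{CL1}. There, the first rests on a covering argument, and the second on a further study of the paths along which energy travels. Getter \cite{getter2} has since proved conservation of energy for much more general frames, by following autocorrelations through the layers of the network.

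The purpose of this paper is to obtain both properties from a single use of the triangle inequality. Each filter output $g$ satisfies a reproducing formula $g=g*(\phi v)$, where $\phi\geq0$ is a fixed low-pass kernel and $v$ is bounded by a fixed constant $C$. Hence
\[
|g|\leq C\,|g|*\phi.
\]
Once this is known, each of the two properties takes a few lines. We need no coverings, autocorrelations, decay rates, or selection of paths. The other four properties have short known proofs, which we include.

Section \ref{section background} fixes notation and proves two standard estimates. Section \ref{section rotational} recalls the frames and proves the pointwise inequality, and Section \ref{section Fourier} deduces the main result, Theorem \ref{thm main}. One part of the original statement needs a correction: the diffeomorphism estimate is false under the printed definition of an almost band-limited function. We prove it in the form in which the hypothesis is actually used in \cite{CL1}, and we give a counterexample to the literal form in Section \ref{section tail}. Section \ref{section earlier} compares the proof with earlier ones and records the origin of each ingredient.

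\section{Background}
\label{section background}

We use the normalization $\hat f(\xi)=\int_{\R^d} f(x)e^{-2\pi ix\cdot\xi}\,dx$. The symbol $\|\cdot\|$ denotes the $L^2(\R^d)$ norm of a function, and also the $L^2\ell^2$ norm $(\sum_j\|h_j\|^2)^{1/2}$ of a countable family $\{h_j\}$. Convolutions and translations act on families entry by entry. We write $\Ball(\xi,\rho)$ for the closed ball with center $\xi$ and radius $\rho$, and $Q_R=[-R,R]^d$. As in \cite{CL2}, a function $f\in L^2(\R^d)$ is \emph{$(\epsilon,R)$ band-limited} if
\begin{equation}
\label{eq band}
\|\hat f\|_{L^2(Q_R)}\geq(1-\epsilon)\|f\|.
\end{equation}

For $\tau\in C^1(\R^d;\R^d)$, put $T_\tau f(x)=f(x-\tau(x))$. A constant $\tau=y$ gives the translation $T_y$. We measure the matrix $\nabla\tau(x)$ in the operator norm.

\begin{proposition}[cf.\ \cite{koller}]
\label{prop warp}
Suppose $\|\nabla\tau\|_{L^\infty}\leq\theta<1$, and let $J=(1-\theta)^{-d/2}$. Then $\|T_\tau h\|\leq J\|h\|$ for all $h\in L^2(\R^d)$. If $\hat h$ is supported in $\Ball(0,\rho)$, then
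\[
\|T_\tau h-h\|\leq 2\pi\rho J\|\tau\|_{L^\infty}\|h\|.
\]
\end{proposition}

\begin{proof}
For $0\leq t\leq1$, the map $x\mapsto x-t\tau(x)$ is injective, and the singular values of its derivative are at least $1-\theta$. A change of variables gives $\|T_{t\tau}h\|\leq J\|h\|$. If $\hat h$ is supported in $\Ball(0,\rho)$, then $h$ is smooth and $\|\nabla h\|\leq2\pi\rho\|h\|$. Now apply Minkowski's inequality to $T_\tau h-h=-\int_0^1\tau\cdot T_{t\tau}\nabla h\,dt$.
\end{proof}

Next, let $\cG$ be a countable set, and let $\{f_0\}\cup\{f_p\colon p\in\cG\}\subseteq L^2(\R^d)$ satisfy
\begin{equation}
\label{eq frame}
|\hat{f_0}(\xi)|^2+\sum_{p\in\cG}|\hat{f_p}(\xi)|^2=1
\quad\text{for all }\xi\in\R^d.
\end{equation}
Put $U[p]f=|f*f_p|$ for $p\in\cG$, and $U[p]=U[p_k]\cdots U[p_1]$ for a path $p=(p_1,\dots,p_k)\in\cG^k$. The layers of the network are
\[
U_0f=f
\quad\text{and}\quad
U_kf=\{U[p]f\colon p\in\cG^k\},\quad k\geq1.
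\]

\begin{proposition}[Mallat \cite{mallat}]
\label{prop layers}
For all $f,g\in L^2(\R^d)$ and $K\geq1$,
\[
\sum_{k=0}^{K-1}\|(U_kf-U_kg)*f_0\|^2+\|U_Kf-U_Kg\|^2\leq\|f-g\|^2,
\]
with equality if $g=0$.
\end{proposition}

\begin{proof}
By \eqref{eq frame} and Plancherel, $\|h*f_0\|^2+\sum_{p\in\cG}\|h*f_p\|^2=\|h\|^2$. Apply this to each entry $h$ of $U_kf-U_kg$ and use $\big||a|-|b|\big|\leq|a-b|$ to get
\begin{equation}
\label{eq step}
\|(U_kf-U_kg)*f_0\|^2+\|U_{k+1}f-U_{k+1}g\|^2\leq\|U_kf-U_kg\|^2,
\end{equation}
with equality if $g=0$. Sum over $0\leq k<K$.
\end{proof}

\section{Rotational uniform covering frames}
\label{section rotational}

We recall the construction in \cite[Section 3]{CL2}. Fix $A>0$ and an integer $B\geq1$, and let $m^*$ be the power of two in $[m,2m)$. Let $\eta\in C^\infty(\R)$ be even, non-negative, and supported in $[-A,A]$, with
\[
\sum_{m\in\Z}\eta(t-mA)^2=1\quad\text{for all }t\in\R.
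\]
In particular, $\eta(0)=1$ and $\eta(A/2)=2^{-1/2}$. Let $G=G_1\leq G_2\leq\cdots$ be finite rotation groups. Let $\beta_m$ be a smooth non-negative function on the unit sphere, supported within angle $2\pi/(m^*B)$ of the first basis vector $e_1$, with
\[
\sum_{r\in G_m}\beta_m(r\omega)^2=1\quad\text{for all }|\omega|=1.
\]
In the plane, $G_m$ is cyclic of order $m^*B$. See Remark \ref{rem dimension} for higher dimensions.

\begin{definition}
\label{def frame}
Let $\cG=\{(m,r)\colon m\geq1,\ r\in G_m\}$, and let $\cG[M]$ consist of the pairs with $m\leq M$. The \emph{rotational uniform covering frame} $\cR=\{f_0\}\cup\{f_p\colon p\in\cG\}$ is given, for $\rho\geq0$ and $|\omega|=1$, by
\[
\hat{f_0}(\rho\omega)=\eta(\rho)
\quad\text{and}\quad
\hat{f_{m,r}}(\rho\omega)=\eta(\rho-mA)\,\beta_m(r^{-1}\omega).
\]
\end{definition}

\begin{proposition}
\label{prop frame}
The frame $\cR$ has the following properties.
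\begin{enumerate}[(a)]
\item Identity \eqref{eq frame} holds, and $\hat{f_p}=0$ on $\Ball(0,AM)$ for $p\in\cG\setminus\cG[M]$.
\item The action $r(m,s)=(m,rs)$ of $G$ on $\cG$ is free, preserves each $\cG[M]$, and satisfies $f_{rp}\circ r=f_p$.
\item Each $\hat{f_p}$ is supported in a ball of radius $D=A(1+2\pi/B)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), sum over $r$ and then over $m$, and note that $\eta(\rho-mA)=0$ if $\rho\leq(m-1)A$. Part (b) follows from the definition, since the Fourier transform commutes with rotations. For (c), if $\hat{f_{m,r}}(\rho\omega)\neq0$, then
\[
|\rho\omega-mA\,re_1|\leq|\rho-mA|+mA|\omega-re_1|\leq A+mA\,\frac{2\pi}{m^*B}\leq D.\qedhere
\]
\end{proof}

We come to the central step. Fix $\delta>0$ such that $\hat{f_0}\geq1/2$ on $\Ball(0,2\delta)$, and set
\[
\Lambda=2\,(2+D/\delta)^d.
\]

\begin{theorem}
\label{thm key}
If $g\in L^2(\R^d)$ and $\hat g$ is supported in a ball $\Ball(\xi_0,D)$, then
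\[
\|g\|\leq\Lambda\,\big\||g|*f_0\big\|.
\]
\end{theorem}

\begin{proof}
Let $V$ be the volume of $\Ball(0,\delta)$, and define $u$ and $v$ by
\[
\hat u=V^{-1}\one_{\Ball(0,\delta)}
\quad\text{and}\quad
\hat v=\one_{\Ball(\xi_0,D+2\delta)}.
\]
Since $u$ is real and square integrable, $\phi=u^2$ is non-negative and integrable. Its Fourier transform $\hat\phi=\hat u*\hat u$ has integral one and is supported in $\Ball(0,2\delta)$. Therefore $\hat{\phi v}=\hat\phi*\hat v$ equals one on $\Ball(\xi_0,D)$, and so $g=g*(\phi v)$. As $|v|\leq\|\hat v\|_{L^1}=V\Lambda/2$, we obtain
\begin{equation}
\label{eq pointwise}
|g|\leq\frac{V\Lambda}{2}\,|g|*\phi\quad\text{almost everywhere.}
\end{equation}
Take $L^2$ norms, and use Plancherel with $0\leq V\hat\phi\leq\one_{\Ball(0,2\delta)}\leq2\hat{f_0}$.
\end{proof}

For $p\in\cG^k$, the function $U[p]f$ has the form $|h*f_{p_k}|$ with $h\in L^2(\R^d)$. Proposition \ref{prop frame}(c) and Theorem \ref{thm key} thus give
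\begin{equation}
\label{eq key}
\|U[p]f\|\leq\Lambda\,\|U[p]f*f_0\|
\quad\text{for all } f\in L^2(\R^d),\ p\in\cG^k,\ k\geq1.
\end{equation}

\begin{remark}
\label{rem dimension}
For $d\geq3$ and $m^*B>5$, the generators of $G_m$ listed in \cite{CL2} include rotations of order $m^*B$ about two perpendicular axes of $\R^3$. No finite subgroup of $SO(3)$ contains such a pair, so that choice of groups is available only in the plane. Our proof of Theorem \ref{thm main} works in every dimension, because it uses only the formula for $f_0$ and the properties in Proposition \ref{prop frame}, with any value of $D$. These can be arranged for every finite $G\leq SO(d)$. For example, take $\cG=\Z^d\times G$, $\cG[M]=\{-M,\dots,M\}^d\times G$, $D=\sqrt d\,A$, and
\[
\hat{f_{j,r}}(\xi)=|G|^{-1/2}\big(1-\eta(|\xi|)^2\big)^{1/2}\prod_{i=1}^d\eta\big((r^{-1}\xi)_i-j_iA\big).
\]
\end{remark}

\section{Rotational Fourier scattering transform}
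\label{section Fourier}

The group $G$ acts freely on $\cG^k$ by $r(p_1,\dots,p_k)=(rp_1,\dots,rp_k)$. Let $\cQ_k$ contain one path from each orbit. For $q\in\cQ_k$, put
\[
S_0f=\Big(\frac1{|G|}\sum_{r\in G}|(f*f_0)\circ r|^2\Big)^{1/2},
\qquad
S_qf=\Big(\sum_{r\in G}|(U[rq]f*f_0)\circ r|^2\Big)^{1/2}.
\]
Another choice of representative only composes $S_qf$ with a fixed rotation, which affects nothing below.

\begin{definition}
The \emph{rotational Fourier scattering transform} and its \emph{truncation} to width $M\geq1$ and depth $K\geq1$ are
\begin{align*}
\SR(f)&=\{S_0f\}\cup\{S_qf\colon q\in\cQ_k,\ k\geq1\},\\
\SR[M,K](f)&=\{S_0f\}\cup\{S_qf\colon q\in\cQ_k\cap\cG[M]^k,\ 1\leq k\leq K\}.
\end{align*}
\end{definition}

\begin{proposition}
\label{prop pool}
For $f,g\in L^2(\R^d)$ and $q\in\cQ_k$, we have $\|S_0f-S_0g\|\leq\|(f-g)*f_0\|$ and
\begin{align}
\|S_qf-S_qg\|^2&\leq\sum_{p\in Gq}\|(U[p]f-U[p]g)*f_0\|^2,\label{eq orbit}\\
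\|\SR(f)-\SR(g)\|^2&\leq\sum_{k=0}^\infty\|(U_kf-U_kg)*f_0\|^2.\label{eq pool}
\end{align}
All three are equalities if $g=0$.
\end{proposition}

\begin{proof}
For the first two, apply the reverse triangle inequality in $\ell^2(G)$, which is an equality if $g=0$. Then square, integrate, and use that rotations preserve Lebesgue measure. Summing over the orbits gives the third.
\end{proof}

We can now prove \cite[Theorem 4.6]{CL2}, with explicit constants and with part (f) expressed through the spectral tail.

\begin{theorem}
\label{thm main}
Let $\cR$ be a rotational uniform covering frame, let $M,K\geq1$ be integers, and let $f,g\in L^2(\R^d)$.
\begin{enumerate}[(a)]\itemsep+.5em
\item \underline{$G$-invariance}: For every $r\in G$,
\[
\SR(f\circ r)=\SR(f)
\quad\text{and}\quad
\SR[M,K](f\circ r)=\SR[M,K](f).
\]

\item \underline{Upper bound}:
\[
\|\SR[M,K](f)\|\leq\|\SR(f)\|=\|f\|.
\]

\item \underline{Lower bound}: Let $\epsilon\in[0,1)$ and $R>0$. If $M\geq\sqrt d\,R/A$ and $f$ is $(\epsilon,R)$ band-limited, then
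\[
\|\SR[M,K](f)\|\geq\frac{1-\epsilon}{\Lambda}\,\|f\|.
\]

\item \underline{Non-expansiveness}:
\[
\|\SR[M,K](f)-\SR[M,K](g)\|\leq\|\SR(f)-\SR(g)\|\leq\|f-g\|.
\]

\item \underline{Translation contraction}: For every $y\in\R^d$,
\begin{align*}
&\|\SR[M,K](T_yf)-\SR[M,K](f)\|\\
&\qquad\leq\|\SR(T_yf)-\SR(f)\|
\leq2\sqrt2\,|y|\,\|\nabla f_0\|_{L^1}\|f\|.
\end{align*}

\item \underline{Additive diffeomorphism contraction}: Let $C_d=2^{1+d/2}\pi\sqrt d$. For every $R>0$ and every $\tau\in C^1(\R^d;\R^d)$ with $\|\nabla\tau\|_{L^\infty}\leq1/2$,
\begin{align*}
&\|\SR[M,K](T_\tau f)-\SR[M,K](f)\|\\
&\qquad\leq\|\SR(T_\tau f)-\SR(f)\|
\leq C_d\big(R\|\tau\|_{L^\infty}\|f\|+\|\hat f\|_{L^2(\R^d\setminus Q_R)}\big).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Truncation only deletes entries, which gives the first inequality in each of (b), (d), (e), and (f).
\begin{enumerate}[(a)]\itemsep+.5em
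\item
Proposition \ref{prop frame}(b) gives $(U[sp]f)\circ s=U[p](f\circ s)$ for $s\in G$ and $p\in\cG$, and by iteration for every path $p$. Since $f_0$ is radial,
\[
(S_0f)^2=\frac1{|G|}\sum_{s\in G}|(f\circ s)*f_0|^2,
\qquad
(S_qf)^2=\sum_{s\in G}|U[q](f\circ s)*f_0|^2.
\]
Replacing $f$ by $f\circ r$ permutes the terms of these sums.

\item
By Proposition \ref{prop layers}, for every $n\geq1$,
\[
\sum_{k=0}^{n-1}\|U_kf*f_0\|^2+\|U_nf\|^2=\|f\|^2.
\]
Thus $\sum_k\|U_kf*f_0\|^2$ converges, and \eqref{eq key} gives $\|U_nf\|\leq\Lambda\|U_nf*f_0\|\to0$. So the series sums to $\|f\|^2$. By Proposition \ref{prop pool}, it also sums to $\|\SR(f)\|^2$.

\item
Discard all paths of length greater than one. By Proposition \ref{prop pool} and \eqref{eq key},
\begin{align*}
\|\SR[M,K](f)\|^2
&\geq\|f*f_0\|^2+\sum_{p\in\cG[M]}\|U[p]f*f_0\|^2\\
&\geq\Lambda^{-2}\Big(\|f*f_0\|^2+\sum_{p\in\cG[M]}\|f*f_p\|^2\Big)
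\geq\Lambda^{-2}\|\hat f\|_{L^2(Q_R)}^2.
\end{align*}
The last step uses Proposition \ref{prop frame}(a) and $Q_R\subseteq\Ball(0,AM)$. Now apply \eqref{eq band}.

\item
Combine \eqref{eq pool} with Proposition \ref{prop layers}.

\item
The map $f\mapsto U_kf*f_0$ commutes with translations, and its entries have Fourier support in $\Ball(0,A)$. By \eqref{eq pool} and Proposition \ref{prop warp} with $\theta=0$,
\[
\|\SR(T_yf)-\SR(f)\|^2\leq(2\pi A|y|)^2\sum_{k=0}^\infty\|U_kf*f_0\|^2=(2\pi A|y|)^2\|f\|^2.
\]
Finally, $\|\nabla f_0\|_{L^1}\geq|\hat{\partial_1f_0}(Ae_1/2)|=\pi A/\sqrt2$.

\item
Define $h$ by $\hat h=\one_{Q_R}\hat f$. By (d) and Proposition \ref{prop warp} with $\theta=1/2$ and $\rho=\sqrt d\,R$,
\begin{align*}
\|\SR(T_\tau f)-\SR(f)\|
&\leq\|T_\tau h-h\|+\|T_\tau(f-h)\|+\|f-h\|\\
&\leq C_dR\|\tau\|_{L^\infty}\|f\|+(2^{d/2}+1)\|f-h\|.
\end{align*}
Here $2^{d/2}+1\leq C_d$ and $\|f-h\|=\|\hat f\|_{L^2(\R^d\setminus Q_R)}$.\qedhere
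\end{enumerate}
\end{proof}

\begin{remark}
\label{rem decay}
Although the proof needs no decay rate, the exponential decay of \cite[Proposition 3.3]{CL1} comes with it. By \eqref{eq step} and \eqref{eq key}, $\|U_{k+1}f\|^2\leq(1-\Lambda^{-2})\|U_kf\|^2$ for $k\geq1$.
\end{remark}

\section{Almost band-limited functions}
\label{section tail}

Nothing in this section is used above. In \cite[Theorem 4.6(f)]{CL2}, where $d=2$ and $\|\nabla\tau\|_{L^\infty}\leq1/4$, the diffeomorphism estimate reads
\begin{equation}
\label{eq printed}
\|\SR(T_\tau f)-\SR(f)\|\leq C(R\|\tau\|_{L^\infty}+\epsilon)\|f\|.
\end{equation}
Our condition on $\tau$ covers this case, even if the bound $1/4$ is understood entry by entry. Hence Theorem \ref{thm main}(f) gives \eqref{eq printed} whenever
\begin{equation}
\label{eq tail}
\|\hat f\|_{L^2(\R^d\setminus Q_R)}\leq\epsilon\|f\|.
\end{equation}
This is how the band-limited hypothesis is used in the proof of \cite[Theorem 3.6(d)]{CL1}, on which \eqref{eq printed} rests. Condition \eqref{eq tail} implies \eqref{eq band}, so under this reading all six original assertions hold as stated.

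The printed definition \eqref{eq band}, however, bounds the tail only by $\sqrt{2\epsilon-\epsilon^2}\,\|f\|$. Theorem \ref{thm main}(f) then gives \eqref{eq printed} with $\sqrt\epsilon$ in place of $\epsilon$. This order cannot be improved.

\begin{proposition}
\label{prop sharp}
Let $d=2$. There is $\kappa>0$ with the following property. For each $\epsilon\in(0,1)$ there are non-zero $(\epsilon,1)$ band-limited functions $h_n$ and smooth fields $\tau_n$, defined for all large $n$, such that $\|\nabla\tau_n\|_{L^\infty}\leq1/4$, $\|\tau_n\|_{L^\infty}\to0$, and
\[
\|\SR(T_{\tau_n}h_n)-\SR(h_n)\|\geq\kappa\sqrt\epsilon\,\|h_n\|.
\]
Consequently, under definition \eqref{eq band}, no constant $C$ makes \eqref{eq printed} valid for all $\epsilon$.
\end{proposition}

\begin{proof}
Suppose that $\hat h$ is supported in $\Ball(0,An)$. Then $S_qh=0$ for $q\in\cQ_1\setminus\cG[n]$. Keeping only these entries and using \eqref{eq key}, we get, for any $g\in L^2(\R^2)$,
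\begin{equation}
\label{eq high}
\Lambda^2\|\SR(g)-\SR(h)\|^2\geq\sum_{p\in\cG\setminus\cG[n]}\|g*f_p\|^2\geq\|\hat g\|^2_{L^2(|\xi|\geq2An)}.
\end{equation}
The last step holds because $\hat{f_0}$ and the $\hat{f_p}$ with $p\in\cG[n]$ vanish for $|\xi|\geq A(n+1)$.

Fix $w$ with $\|w\|=1$ and $\hat w$ supported in $\Ball(0,1)$. Since $w$ is smooth and not constant, there is a smooth, compactly supported $\tau$ with $\|\nabla\tau\|_{L^\infty}\leq1/4$ and $T_\tau w\neq w$. The difference $T_\tau w-w$ has compact support, so its Fourier transform is real analytic and does not vanish on any open set. Hence
\[
\gamma=\|\hat{T_\tau w}\|_{L^2(|\xi|\geq2)}>0.
\]
For $\lambda=An\geq1$, put
\[
w_n(x)=\lambda w(\lambda x),\qquad
\tau_n(x)=\lambda^{-1}\tau(\lambda x),\qquad
h_n=w+\sqrt\epsilon\,w_n.
\]
The fields $\tau_n$ have the required bounds. Since $\|w_n\|=1$ and $\|\hat{w_n}\|_{L^2(Q_1)}\to0$, we have $\|\hat{h_n}\|_{L^2(Q_1)}\to1$ and $\|h_n\|\to\sqrt{1+\epsilon}$. As $(1-\epsilon)\sqrt{1+\epsilon}<1$, the function $h_n$ is $(\epsilon,1)$ band-limited for large $n$.

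Next, $T_{\tau_n}w_n(x)=\lambda(T_\tau w)(\lambda x)$, while $\|T_{\tau_n}w-w\|\to0$ by Proposition \ref{prop warp}. It follows that
\[
\|\hat{T_{\tau_n}h_n}\|_{L^2(|\xi|\geq2An)}\to\gamma\sqrt\epsilon.
\]
Since $\hat{h_n}$ is supported in $\Ball(0,An)$, inequality \eqref{eq high} proves the claim with $\kappa=\gamma/(2\Lambda)$. Finally, \eqref{eq printed} would imply $\kappa\sqrt\epsilon\leq C\epsilon$, which fails for small $\epsilon$.
\end{proof}

\section{Relationship with earlier proofs}
\label{section earlier}

We close by describing the nearest earlier arguments and what we have taken from them.

\begin{enumerate}
\item
The $L^2$ inequality \eqref{eq key}, with a different constant, is due to Czaja and Li \cite[inequality (3.3)]{CL1}. They cover the support of $\hat{f_p}$ by small cubes, assign a modulated kernel to each cube, and add the resulting estimates. For $\cR$, the covering property is checked by a computation in spherical coordinates \cite[Theorem 3.2]{CL2}. Related decay estimates appear in \cite{FG} and, for locally compact abelian groups, in \cite{getter1}. Here the covering argument is replaced by the identity $g=g*(\phi v)$, which gives the pointwise statement \eqref{eq pointwise}, and the geometry is reduced to one line.

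\item
Getter \cite[Theorem 1.4]{getter2} proves conservation of energy for every Parseval filter bank in $L^1\cap L^2$ with $\hat{f_0}(0)\neq0$. He bounds a weighted integral of the autocorrelation of $U_kf$ by the output energy, controls $\|T_yU_kf-U_kf\|$ uniformly in $k$, links the two quantities by expanding a square, and lets first the depth grow and then the translations shrink. That theorem is far more general than part (b). For the frames considered here, \eqref{eq pointwise} makes all four steps unnecessary. It also yields part (c) and an exponential rate, and such a rate is false in the general setting \cite[Theorem 1.6]{getter2}.

\item
In \cite{CL2}, the lower bound is obtained by comparing two truncation schemes and then invoking the truncation theory of \cite[Section 4]{CL1}, which shows that energy concentrates on frequency decreasing paths. That theory has its own interest, and we do not reprove it. The proof of part (c) shows that the theorem does not depend on it: the first layer suffices, with a constant independent of $R$, $M$, and $K$.

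\item
The tools in Theorem \ref{thm key} are classical. The product $\phi v$ is a kernel of de la Vall\'ee Poussin type, and bounding $|g|$ through a reproducing kernel is the usual way to show that band-limited functions are locally almost constant. Placing a non-negative kernel beneath the low-pass filter is an idea of Mallat \cite{mallat}, also used in \cite{CL1,getter2}. Our observation is that this same kernel can be made a factor of the reproducing kernel.

\item
We claim no new ideas for the remaining parts. Part (a) and Proposition \ref{prop pool} follow \cite{CL2}, part (d) follows \cite{mallat}, and part (e) follows Czaja, Kolstoe, and Koralov \cite[Theorem 3.1]{CKK}. Part (f) combines the reduction to the input space of Wiatowski and B\"olcskei \cite{WB} with the estimate of \cite{koller}, as in \cite[Proposition 3.1]{GT}. The mechanism in Proposition \ref{prop sharp}, a small deformation moving high-frequency energy between channels, also underlies the instability results in \cite{NT,GT}.
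\end{enumerate}

\end{document}
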